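# EXACT MINIMAX INTERVAL LENGTH FOR NETWORK CAUSAL EFFECTS WITH UNSUPPORTED EXPOSURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network design never produces some exposures, a confidence interval must cover an identified set that more data cannot shrink. The best expected length was known only in order, $D_0+M/\sqrt{n_*}$, for a fixed number of exposures. Here $D_0$ bounds the identification diameter, $M$ bounds the outcomes, and $n_*=Np/(1+\Delta)$ is the effective count per supported cell. We determine this length through its second term. For endpoint sensitivity $\Gamma$, level $1-\alpha$, and $D_0>0$, it equals

$$(1-\alpha)\Big\{D_0+(1+o(1))\,\Gamma M\sqrt{(\log n_*)/n_*}\Big\},$$

uniformly in the number of exposures. We obtain the corresponding expansion, with an explicit constant, for every fixed completion polytope of positive identification diameter. A finite-sample version has numerical constants and holds for every sample size, dimension, and sensitivity norm. We also determine the minimax length in excess of the true diameter. Once cell counts are logarithmic, its order is $\min(D_0,W)+v\sqrt{\log(1/\alpha)}$, where $W$ and $v$ are the Gaussian width and radius of the standardized endpoint slopes.

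**Keywords:** partial identification; network interference; minimax confidence interval; second-order asymptotics; dependency graph; majorizing measures.

## 1 INTRODUCTION

Operational rules in a network experiment can exclude exposures on which a policy contrast depends. Anonymous (2026) describes the resulting identified set as the image of a completion polytope and asks how short an interval covering that set can be. Suppose there are $s$ supported cells, the diameter is at most $D_0$, and both endpoints are $\Gamma$-Lipschitz in the supremum norm. Theorem 5.3 and the proof of Corollary 5.1 of that paper bound the minimax expected length $\mathfrak L$, for large samples, by

$$(1-\alpha)D_0+c_\alpha\frac{M}{\sqrt{n_*}}\ \le\ \mathfrak L\ \le\ D_0+4\Gamma M\sqrt{\frac{s}{\alpha n_*}}.\tag{1}$$

These bounds leave three questions open. First, they differ by at least $\alpha D_0$, which eventually exceeds both sampling terms, and they disagree in $s$, $\Gamma$, and $\alpha$. Second, the lower bound uses one special polytope, so it says nothing about the restrictions an analyst has chosen. Third, $D_0$ is a worst-case diameter, and the true diameter may be much smaller.

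Theorem 5.1 answers the first question by determining $\mathfrak L-(1-\alpha)D_0$ up to numerical constants. Neither side of (1) is sharp: the leading coefficient is $1-\alpha$, and the sampling term carries a factor $\sqrt{\log n_*}$. Theorem 5.2 answers the second with an exact constant for each polytope. Theorem 5.3 answers the third by determining the cost of tracking the true diameter. The number of supported cells affects (1) only through its proof, but it does affect this last cost.

## 2 Related Work

**Network interference and support.** The model, the sharp completion interval, projection inference, and block experiments are taken from Anonymous (2026), the closest earlier work. That paper builds on exposure mappings (Aronow & Samii, 2017) and smoothness bounds without overlap (Khan et al., 2024). Kandiros et al. (2026) and Karwa & Airoldi (2026) study minimax design and point estimation under interference. Sandoval et al. (2026) obtain rate-optimal nonasymptotic intervals for identified treatment effects. Our subject is the length needed to cover an identified set.

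**Optimal confidence intervals.** Affine procedures are nearly minimax for linear functionals over convex sets (Donoho, 1994; Juditsky & Nemirovski, 2009; Armstrong & Kolesár, 2018). Our affine interval follows that approach, with dependence handled by the colouring argument of Janson (2004). Optimality up to a constant factor does not determine a second-order term. For that we use the length identity of Pratt (1961) and a change of measure in the spirit of Brown & Low (1996).

**Nonsmooth functionals.** The factor $\sqrt{\log s}$ is familiar from many moment inequalities (Chernozhukov et al., 2019). In the Euclidean Gaussian model, Blanchard et al. (2018) show that testing a convex hypothesis can be as hard as estimation, up to logarithms. Koltchinskii & Zhilova (2021) bound functional estimation risk by Gaussian norms in Banach spaces and match the bound in the Euclidean case. We need a lower bound for convex endpoints, arbitrary norms, and bounded dependent outcomes. Its ingredients are majorizing measures (Talagrand, 2021), hypercontractivity (Nelson, 1973), and soft covering by layered random codes (Wyner, 1975; Cuff, 2013).

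## 3 Framework and Identification

We first recall the model and define two risks. We then show that all identified sets of a given polytope lie in one affine band (Proposition 3.1).

**Model and support.** There are $n$ units and $R$ independent waves. Index the $N=nR$ unit–wave pairs by $j=(i,r)$. The assignment $\mathbf T^{(r)}$ determines an exposure $E_j$ among $K$ labels, and

$$\mathbb E(Y_j\mid \mathbf T^{(r)})=m_i(E_j),\qquad 0\le Y_j,\ m_i(e)\le M.$$

The probabilities $p_j(e)=\mathbb P(E_j=e)$ are known. They vanish outside a set $\mathcal S$ of $s\ge2$ supported labels. On $\mathcal S$ they satisfy $p_j(e)\ge p_e>0$, where $\sum_ep_e\le1$.

The pairs $(E_j,Y_j)$ have a dependency graph of maximum degree at most $\Delta\le n-1$. Put

$$q=1+\Delta,\qquad B=N/q,\qquad n_e=Bp_e,\qquad \sigma_e=M/\sqrt{n_e}.$$

Anonymous (2026) requires a dependency graph only for the Horvitz–Thompson scores. That weaker condition suffices for every result below except the upper bounds in Theorem 5.2 and Corollary 5.1(b).

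**Scientific completion.** The mean vector $\mu_0=n^{-1}\sum_im_i(\cdot)$ belongs to a known nonempty polytope $\mathcal Q\subseteq[0,M]^K$. Let $D$ select the supported coordinates, and write $m_0=D\mu_0$ and $\mathcal M=D\mathcal Q$. For a contrast $\ell$ and $m\in\mathcal M$, the identified set is

$$\Theta(m)=\{\ell^\top\nu:\nu\in\mathcal Q,\ D\nu=m\}=[\theta^-(m),\theta^+(m)].$$

Its diameter $\omega(m)$ is concave. Let $\omega_*$ be the maximum of $\omega$, and let $\mathcal M_*$ be the set of maximizers.

**Risks.** A *specification* consists of $\mathcal Q$, $\ell$, and the design, all known to the analyst. An interval $\widehat I$ is *honest* if $\mathbb P\{\Theta(m_0)\subseteq\widehat I\}\ge1-\alpha$ under every law admitted by the specification. Intervals may be randomized or empty, and $|\widehat I|$ denotes length. Throughout, $0<\alpha\le1/2$.

Fix any norm $\|\cdot\|$ on $\mathbb R^s$, with dual unit ball $\mathbb B_*$. Let $\mathfrak S$ contain all specifications, with any $K$, such that

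$$\omega_*\le D_0,\qquad |\theta^\pm(m)-\theta^\pm(m')|\le\|m-m'\|\quad(m,m'\in\mathcal M).$$

The minimax length and minimax excess length are

$$\mathfrak L=\sup_{\mathfrak S}\ \inf_{\widehat I\text{ honest}}\ \sup_P\mathbb E_P|\widehat I|,\qquad 
\mathfrak E=\sup_{\mathfrak S}\ \inf_{\widehat I\text{ honest}}\ \sup_P\mathbb E_P\{|\widehat I|-\omega(m_0)\}_+.$$

We write $\mathfrak L(\mathcal Q,\ell)$ when the polytope and contrast are fixed and the outer supremum runs only over designs. The setting of (1), which we call the *supremum-norm class*, has $\|\cdot\|=\Gamma\|\cdot\|_\infty$, $p_e=p$, and $n_*=Bp$.

With $G$ standard Gaussian and $\circ$ the coordinatewise product, define

$$V(x)=\max\Big\{\|h\|:\|h\|_\infty\le M,\ \sum_e h_e^2/\sigma_e^2\le x\Big\},$$
$$v=\max_{\|z\|_2\le1}\|\sigma\circ z\|,\qquad W=\mathbb E\|\sigma\circ G\|.$$

The function $V$ is nondecreasing, and $V(ax)\le\sqrt a\,V(x)$ for $a\ge1$. Also $V(x)\le v\sqrt x$, with equality when $x\le\min_en_e$.

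**Proposition 3.1** (Common affine band). *The set*

$$\mathcal R=\{\rho:\ \ell^\top(\nu-\nu')\le\omega_*+\rho^\top D(\nu-\nu')\ \text{ for all }\nu,\nu'\in\mathcal Q\}$$

*is a nonempty polyhedron with the following properties.*

*(a) For $\rho\in\mathcal R$, put $a_\rho=\min_{\mathcal Q}(\ell^\top\nu-\rho^\top D\nu)$. Then $\Theta(m)\subseteq\rho^\top m+a_\rho+[0,\omega_*]$ for all $m\in\mathcal M$.*

*(b) For specifications in $\mathfrak S$, $\mathcal R\cap\mathbb B_*\ne\varnothing$.*

*(c) If $g=\inf_{\mathcal R}\rho^\top h$ is finite, there are $\epsilon_0>0$ and $\nu,\nu'\in\mathcal Q$ with $D(\nu-\nu')=\epsilon_0h$ and $\ell^\top(\nu-\nu')=\omega_*+\epsilon_0g$.*

## 4 Estimation and Inference

The band reduces coverage to estimating one linear functional. Tracking the true diameter uses the whole vector of supported means. Theorem 4.1 controls both errors for the Horvitz–Thompson estimator

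$$\widehat m=N^{-1}\sum_jS_j,\qquad S_{je}=\mathbf 1\{E_j=e\}Y_j/p_j(e).$$

**Theorem 4.1** (Deviations of the supported means).

*(a) For every $\rho\in\mathbb B_*$ and $x>0$, there is an explicit truncation $\rho^{(x)}$ of $\rho$ such that*

$$\mathbb P\{|\rho^{(x)\top}\widehat m-\rho^\top m_0|>2V(x)\}\le2\exp(-x).$$

*(b) If $\min_en_e\ge\log s$ and $2\le k\le2\min_en_e$, then*

$$(\mathbb E\|\widehat m-m_0\|^k)^{1/k}\le7(W+v\sqrt k).$$

**Two intervals.** Choose $\rho\in\mathcal R\cap\mathbb B_*$ and set

$$\widehat I^{\rm aff}(x)=\rho^{(x)\top}\widehat m+a_\rho+[-2V(x),\ \omega_*+2V(x)].$$

This interval covers $\Theta(m_0)$ with probability at least $1-2\exp(-x)$. With $r=14\{W+v\sqrt{2\log(2/\alpha)}\}$, also set

$$\widehat I^{\rm hyb}=\widehat I^{\rm aff}(\log(4/\alpha))\ \cap\ \{\ell^\top\nu:\nu\in\mathcal Q,\ \|D\nu-\widehat m\|\le r\}.$$

Neither interval needs a pilot wave.

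**Using the remaining error budget.** Suppose an interval has error probability at most $\gamma\le\alpha$. Report it with probability $(1-\alpha)/(1-\gamma)$, independently of the data, and otherwise report the empty set. This familiar device gives an honest interval, which we call the *randomized version*.

## 5 Statistical Guarantees

We begin with the finite-sample length, then compute exact constants, and end with the excess length. All proofs are in the appendix.

**Theorem 5.1** (Minimax length at every sample size). *Let $x_0=\log\{1/\alpha+D_0/V(1)\}$. For every norm and all values of the parameters,*

$$\frac{V(x_0)}{240}\ \le\ \mathfrak L-(1-\alpha)D_0\ \le\ 8V(x_0).$$

**Why the diameter enters the logarithm.** Coverage alone costs $(1-\alpha)D_0$ in expected length. An interval that spends only $\delta$ more can be both long and wrong with probability at most $\delta/D_0$. Its long realizations must therefore behave like confidence intervals with that much smaller error probability. This forces a margin of order $\sqrt{\log(D_0/\delta)}$ standard errors.

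**Theorem 5.2** (Exact expansion for every polytope). *Fix $\alpha$, probabilities with $\sum_ep_e=1$, and any $(\mathcal Q,\ell)$ with $\omega_*>0$. Define $\kappa\ge0$ by*

$$\kappa^2=\max_{m\in\mathcal M_*}\ \min_{\rho\in\mathcal R}\ \sum_{e\in\mathcal S}\frac{\rho_e^2\,m_e(M-m_e)}{p_e}.$$

*As $B=N/(1+\Delta)\to\infty$ with $q\mid n$,*

$$\mathfrak L(\mathcal Q,\ell)=(1-\alpha)\Big\{\omega_*+(2\kappa+o(1))\sqrt{\frac{\log B}{B}}\Big\}.$$

The theorem allows multiple dual optima, a lower-dimensional $\mathcal M$, and means on the boundary of the outcome range.

**Corollary 5.1** (The supremum-norm class).

*(a) With universal constants, whenever $n_*\ge1$,*

$$\mathfrak L-(1-\alpha)D_0\asymp\Gamma M\min\bigg\{1,\sqrt{\frac{\log\{1/\alpha+D_0\sqrt{n_*}/(\Gamma M)\}}{n_*}}\bigg\}.$$

*(b) Fix $\alpha,\Gamma,M$ and $D_0>0$. As $n_*\to\infty$ with $q\mid n$, uniformly in $s$, $p$, and $\Delta$,*

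$$\mathfrak L=(1-\alpha)\Big\{D_0+(1+o(1))\,\Gamma M\sqrt{\frac{\log n_*}{n_*}}\Big\}.$$

Expected length rewards an occasional empty report, and it does not reward shrinking when $\omega(m_0)<\omega_*$. The excess length $\mathfrak E$ has neither feature.

**Theorem 5.3** (Minimax excess length). *Suppose $\min_en_e\ge\log(2s/\alpha)$. For every norm, with universal constants,*

$$\mathfrak E\asymp\min(D_0,W)+v\sqrt{\log(1/\alpha)}.$$

*The nonrandomized interval $\widehat I^{\rm hyb}$ is honest and attains this order. Its length never exceeds $D_0+4v\sqrt{\log(4/\alpha)}$. The lower bound needs only one unsupported exposure.*

**Why the Gaussian width is unavoidable.** Perturb the supported means randomly, below the noise level, and record which slope in $\mathbb B_*$ is best aligned with the perturbation. Subsample these slopes along a chaining tree. The retained set has small Gaussian width, so a typical perturbation aligns poorly with it. A perturbation whose best slope was retained aligns with it at scale $W$, yet the data cannot distinguish the two cases. The retained slopes become the rows of the hard polytope.

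**Corollary 5.2** (Excess length at every sample size). *For the supremum-norm class, with universal constants and no condition on $n_*$,*

$$\mathfrak E\asymp\min\bigg\{\Gamma M,\ \ D_0+\Gamma M\sqrt{\frac{\log(1/\alpha)}{n_*}},\ \ \Gamma M\sqrt{\frac{\log(s/\alpha)}{n_*}}\bigg\}.$$

## 6 Worked Examples

**One missing cell with many comparators.** Let the target be an unsupported mean $\nu_u$. Impose the box and $|\nu_u-\nu_e|\le d$ for all $e\in\mathcal S$, where $0<2d<M$. Then $\omega_*=2d$ and $(M/2)\mathbf 1\in\mathcal M_*$.

Every probability vector belongs to $\mathcal R$. Conversely, perturbing $(M/2)\mathbf 1$ shows that any $\rho\in\mathcal R$ satisfies $\rho^\top h\ge\min_eh_e$ for all $h$, so $\rho$ is a probability vector. When $\sum_ep_e=1$, the best slope is $\rho_e=p_e$, and $\kappa=M/2$. Hence

$$\mathfrak L(\mathcal Q,\ell)=(1-\alpha)\big\{2d+(1+o(1))M\sqrt{(\log B)/B}\big\}.$$

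The smallest exposure probability, which governs (1), does not enter either term.

**Sensitivity spread across cells.** Take $\|h\|=\Gamma\|h\|_1/s$ and $p_e=1/s$. Then $v=\Gamma M/\sqrt B$ and $W=\Gamma M\sqrt{2s/(\pi B)}$. When $B\ge s\log(2s/\alpha)$, the excess length has order

$$\min\{D_0,\Gamma M\sqrt{s/B}\}+\Gamma M\sqrt{\log(1/\alpha)/B}.$$

## 7 Discussion

Worst-case length is governed by one slope, which is why it does not depend on the number of exposures in the supremum-norm class. Tracking the true diameter involves all possible slopes and costs their Gaussian width, up to the cap $D_0$. The randomized intervals establish the value of $\mathfrak L$. For reporting, $\widehat I^{\rm hyb}$ is the more natural choice.

As in Anonymous (2026), the lower bounds use a least favourable design, and a particular network may permit shorter intervals. Theorem 5.3 is also a worst case over polytopes. We have not determined the excess length of each individual polytope, or of general norms at sublogarithmic cell counts.

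# A Auxiliary Lemmas

Write $\mathsf N$ for standard Gaussian measure and $w(T)=\mathbb E\max_{t\in T}t^\top G$. We use five known facts.

**(F1) Contraction.** Let $\Psi$ be convex and let $\varepsilon$ be a vector of independent uniform signs. If $|a_e|\le|a'_e|$ for all $e$, then $\mathbb E\Psi(a\circ\varepsilon)\le\mathbb E\Psi(a'\circ\varepsilon)$. This holds because the expectation is convex and even in each $a_e$.

**(F2) Gaussian concentration** (Boucheron et al., 2013). If $F$ is $v$-Lipschitz, then $\operatorname{Var}F(G)\le v^2$ and $\mathbb P\{F(G)-\mathbb EF(G)>vy\}\le\exp(-y^2/2)$. Integrating gives $(\mathbb E\|\sigma\circ G\|^k)^{1/k}\le W+v\sqrt k$ for $k\ge2$.

**(F3) Majorizing measures** (Talagrand, 2021, Theorem 2.10.1). Call nested partitions $(\mathcal A_i)$ of $T$ admissible if $\mathcal A_0=\{T\}$ and $|\mathcal A_i|\le2^{2^i}$. Let $A_i(t)$ be the cell containing $t$, and put

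$$\gamma_2(T)=\inf_{(\mathcal A_i)}\max_{t\in T}\sum_{i\ge0}2^{i/2}\operatorname{diam}A_i(t),$$

with Euclidean diameters. Then $\gamma_2(T)/L\le w(T)\le L\gamma_2(T)$ for a universal $L\ge1$. For finite $T$, the infimum is attained by a sequence ending in singletons.

**(F4) Hypercontractivity** (Nelson, 1973). If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\|\mathbb E\{f(G)\mid G'\}\|_{L^2}\le\|f(G)\|_{L^{1+\varrho^2}}$.

**(F5) Minimax theorem** (Sion, 1958). For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum may be interchanged.

**Lemma A.1** (Exponential moments). *Let $X_1,\dots,X_N$ have a dependency graph of degree at most $\Delta$. Suppose $|X_j|\le H$ and $N^{-1}\sum_j\mathbb EX_j^2\le u$. For $|\lambda|H\le B$, their average satisfies*

$$\log\mathbb E\exp\{\lambda(\bar X-\mathbb E\bar X)\}\le\frac{\lambda^2u}{2B}\Big(1+\frac{|\lambda|H}{B}\Big).$$

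*Proof.* Following Janson (2004), colour the graph properly with $q$ colours. Hölder's inequality across colours and independence within colours bound the left side by $q^{-1}\sum_j\log\mathbb E\exp\{\lambda(X_j-\mathbb EX_j)/B\}$. Apply $\exp(y)\le1+y+y^2(1+|y|)/2$, valid for $|y|\le1$, to $y=\lambda X_j/B$. Then use $\log(1+z)\le z$. □

**Block experiments.** Split the units into $\lceil n/q\rceil$ blocks of size at most $q$. There are at most $2B$ block–waves, and exactly $B$ if $q\mid n$. Independently give each block–wave a common exposure $e$ with probability $p_e$, assigning the leftover mass $1-\sum_ep_e$ to a chosen *spare* supported cell.

For $m\in\mathcal M$, give all units of that block–wave a common outcome $M\cdot\mathrm{Bernoulli}(m_e/M)$. Set every unit's mean schedule equal to one completion of $m$. The resulting law $P_m$ is admissible. If $m^0$ and $m$ agree at the spare cell, or there is no leftover mass, the chi-square divergence of $P_{m^0}$ from $P_m$ on one block–wave is

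$$\chi^2(m^0,m)=\sum_{e:\,m_e\ne m_e^0}\frac{p_e(m_e^0-m_e)^2}{m_e(M-m_e)}.$$

**Lemma A.2** (Three-point bound). *Fix $d>0$, $g\ge0$, and $a\in(0,1)$. Consider block experiments with $q\mid n$ along a sequence $k\to\infty$, and put $\epsilon=\sqrt{(\log k)/k}$. Suppose $m^0,m^+,m^-\in\mathcal M$ satisfy:*

*(i) all three diameters are at least $d-O(\epsilon)$;*

*(ii) $\theta^+(m^+)-\theta^-(m^-)\ge d+g\epsilon$;*

*(iii) the one-block likelihood ratios of $P_{m^0}$ to $P_{m^\pm}$ exist and tend uniformly to one, and $B\chi^2(m^0,m^\pm)\le(a^2+o(1))\log k$.*

*Then every honest interval has worst-case expected length at least $(1-\alpha)\{d+(g-o(1))\epsilon\}$.*

*Proof.* We may assume that the worst-case expected length is at most $(1-\alpha)(d+g\epsilon)$. Let $d'=d-C\epsilon$, with $C\ge0$, bound the three diameters from below. Define

$$\mathcal H_\pm=\{|\widehat I|\ge d',\ \Theta(m^\pm)\not\subseteq\widehat I\}.$$

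Honesty gives $\mathbb E_{m^\pm}|\widehat I|\ge d'\{1-\alpha+P_{m^\pm}(\mathcal H_\pm)\}$. Therefore $P_{m^\pm}(\mathcal H_\pm)=O(\epsilon)$.

Choose $\lambda\in(0,1)$ with $(1+\lambda)a^2<1$. Write a one-block likelihood ratio as $1+y$. Under $P_{m^\pm}$ we have $\mathbb Ey=0$ and $\mathbb Ey^2=\chi^2$. By (iii) and Taylor's formula,

$$\mathbb E(1+y)^{1+\lambda}\le1+\tfrac12\lambda(1+\lambda)(1+o(1))\chi^2.$$

Hölder's inequality and independence now give

$$P_{m^0}(\mathcal H_\pm)^{1+\lambda}\le P_{m^\pm}(\mathcal H_\pm)^\lambda\{\mathbb E(1+y)^{1+\lambda}\}^B\le k^{-\lambda/2+\lambda(1+\lambda)a^2/2+o(1)}\to0.$$

If $\widehat I$ covers $\Theta(m^0)$, its length is at least $d'$. If in addition neither $\mathcal H_\pm$ occurs, it covers both $\Theta(m^\pm)$, and its length is at least $d+g\epsilon$. Thus

$$\mathbb E_{m^0}|\widehat I|\ge(1-\alpha)d'+(1-\alpha-o(1))(C+g)\epsilon,$$

which is the claimed bound. □

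For a probability measure $\Pi$ on $\mathbb R^d$, let $\Pi^\beta$ be the law of $\beta g+Z$, where $g\sim\Pi$ and $Z\sim\mathsf N$ are independent.

**Lemma A.3** (Undetectable thinning). *Let $T\subset\mathbb R^d$ be finite and $0<\beta\le1/2$. Let $\widehat t:\mathbb R^d\to T$ and $\mathcal G\subseteq\mathbb R^d$ be measurable. There are $T_1\subseteq T$ and a probability measure $\Pi$ such that $\widehat t\in T_1$ holds $\Pi$-almost surely and*

$$w(T_1)\le8L^2\{\beta w(T)+\operatorname{diam}T\},\tag{2}$$
$$\mathrm{TV}(\Pi^\beta,\mathsf N^\beta)+\Pi(\mathcal G^c)\le2^{-8}+\mathsf N(\mathcal G^c).\tag{3}$$

*Proof.* **Construction.** Take optimal partitions $(\mathcal A_i)$ in (F3). Choose the integer $k\ge0$ with $2^{k+2}\beta^2\le1<2^{k+3}\beta^2$. Set $\mathcal B_0=\{T\}$ and $k_0=1$. For $j\ge1$, set $\mathcal B_j=\mathcal A_{j+k}$ and $k_j=2^{2^{j+3}}$. Let $\mu$ be the law of $\widehat t(G)$.

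Grow a random tree whose root has label $T$. Each node of generation $j-1$, with label $A$, has $k_j/k_{j-1}$ children. Independently, each child receives a cell $A'\in\mathcal B_j$, $A'\subseteq A$, with probability $\mu(A')/\mu(A)$. Stop at a generation $j_*\ge1$ in which all cells are singletons.

Let $T_1$ be the union of the final labels. Let $\Pi$ be the average of $\mathsf N(\cdot\mid\widehat t\in A)$ over the labels $A$ of the final nodes. A node of generation $j$ has label $A\in\mathcal B_j$ with probability $\mu(A)$, so $\mathbb E\Pi=\mathsf N$.

**Width.** The set $T_1$ meets at most $k_j$ cells of $\mathcal B_j$. An admissible sequence for $T_1$ therefore consists of the trivial partition at levels $0,\dots,3$ and the trace of $\mathcal B_j$ at level $j+3$. Consequently,

$$\gamma_2(T_1)\le8\operatorname{diam}T+2^{(3-k)/2}\gamma_2(T)\le8\operatorname{diam}T+8\beta\gamma_2(T).$$

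By (F3), every realization of the tree satisfies (2).

**Total variation.** Let $f_A$ be the density, relative to $\mathsf N$, of $(\beta G+Z)/\sqrt{1+\beta^2}$ given $\widehat t(G)\in A$. Apply (F4) to the indicator of this event, with $\varrho=\beta/\sqrt{1+\beta^2}$. This gives $\|f_A\|_2^2\le\mu(A)^{-2\beta^2}$, where the norm is that of $L^2(\mathsf N)$.

Let $\bar f_j$ be the average of $f_A$ over generation $j$, so $\bar f_0=1$. Given the preceding generations, the $k_j$ summands are independent, and each has its parent's density as its mean. Hence $(\bar f_j)$ is an $L^2(\mathsf N)$-valued martingale, and

$$\mathbb E\|\bar f_j-\bar f_{j-1}\|_2^2\le\frac1{k_j}\sum_{A\in\mathcal B_j}\mu(A)^{1-2\beta^2}\le\frac{|\mathcal B_j|^{2\beta^2}}{k_j}\le2^{-15\cdot2^{j-1}}.$$

The increments are orthogonal, so $\mathbb E\|\bar f_{j_*}-1\|_2^2\le2^{-14}$. It follows that $\mathbb E\,\mathrm{TV}(\Pi^\beta,\mathsf N^\beta)\le2^{-8}$. Since $\mathbb E\Pi(\mathcal G^c)=\mathsf N(\mathcal G^c)$, some realization satisfies (3). □

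# B Proofs of Main Results

## B.1 Proof of Proposition 3.1

Define $\Lambda(h)=\max\{\ell^\top(\nu-\nu'):\nu,\nu'\in\mathcal Q,\ D(\nu-\nu')=h\}$, with value $-\infty$ when infeasible. This is a polyhedral concave function with $\Lambda(0)=\omega_*$, and $\mathcal R$ is its superdifferential at zero.

At any point where such a function is finite, its superdifferential is a nonempty polyhedron. Its derivative in direction $h$ is the infimum of $\rho^\top h$ over that polyhedron (Rockafellar, 1970, Theorem 23.10). If this derivative is finite, $\Lambda$ is affine on an initial segment of the ray through $h$. This proves (c).

Part (a) follows from the definition of $\mathcal R$. For (b), the Lipschitz condition gives $\ell^\top(\nu-\nu')\le\omega_*+\|D(\nu-\nu')\|$. Equivalently,

$$\max_{\nu,\nu'\in\mathcal Q}\ \min_{\rho\in\mathbb B_*}(\ell-D^\top\rho)^\top(\nu-\nu')\le\omega_*.$$

Now apply (F5). □

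## B.2 Proof of Theorem 4.1

The mean-response model gives $\mathbb E\widehat m=m_0$. Each $S_j$ has at most one nonzero coordinate, and $S_{je}\le M/p_e$ and $\mathbb ES_{je}^2\le M^2/p_e$.

**(a)** If $\sum_{e:\rho_e\ne0}n_e\le x$, take $\rho^{(x)}=0$. The vector $h=M\operatorname{sign}(\rho)$ is feasible for $V(x)$, so $|\rho^\top m_0|\le\rho^\top h\le V(x)$.

Otherwise let $h_e$ be $\lambda\sigma_e^2\rho_e$ clipped to $[-M,M]$. By continuity, choose $\lambda>0$ with $\sum_eh_e^2/\sigma_e^2=x$. Put $\rho_e^{(x)}=h_e/(\lambda\sigma_e^2)$. Then

$$\rho^{(x)\top}h=x/\lambda,\qquad(\rho-\rho^{(x)})^\top h=M\|\rho-\rho^{(x)}\|_1.$$

Lemma A.1 applies to $X_j=\rho^{(x)\top}S_j$ with $\lambda H/B\le1$ and $\lambda^2u/B=x$. By Markov's inequality, $|\rho^{(x)\top}(\widehat m-m_0)|\le2x/\lambda$ except with probability at most $2\exp(-x)$. On that event, the total error is at most

$$2x/\lambda+M\|\rho-\rho^{(x)}\|_1\le2\rho^\top h\le2V(x).$$

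**(b)** Put $\lambda=\min_en_e$, and write $\|X\|_{(k)}=(\mathbb E\|X\|^k)^{1/k}$. Fix one of the $q$ colour classes $C$ and set $b_C=|C|+B$. Symmetrization and Jensen's inequality give

$$\Big\|\sum_{j\in C}(S_j-\mathbb ES_j)\Big\|_{(k)}\le\sqrt{2\pi}\,\Big\|\sum_{j\in C}g_jS_j\Big\|_{(k)},\tag{4}$$

where the $g_j$ are independent standard normals. Given the scores, the last sum has independent normal coordinates with variances $U_e=\sum_{j\in C}S_{je}^2$.

The variable $Z_e=p_e^2U_e/M^2$ is a sum of independent $[0,1]$ variables, and $\mathbb EZ_e\le b_Cp_e$. Put $Z_*=\max_eZ_e/(b_Cp_e)$. Since $\lambda\le b_Cp_e$ and $\exp(y)\le1+2y$ on $[0,1]$,

$$\mathbb E\exp(\lambda Z_*)\le s\exp(2\lambda)\le\exp(3\lambda).$$

The inequality $y\le3\exp(y/3-1)$ and Jensen's inequality then give $\mathbb EZ_*^\lambda\le3^\lambda$.

We have $U_e\le Z_*b_CB\sigma_e^2$ and $k\le2\lambda$. By (F1), the right side of (4) is at most $\sqrt{6\pi b_CB}\,\|\sigma\circ G\|_{(k)}$. Sum over the classes, using $\sum_C\sqrt{b_C}\le\sqrt{2Nq}$, and divide by $N$. This yields $\|\widehat m-m_0\|_{(k)}\le\sqrt{12\pi}\,\|\sigma\circ G\|_{(k)}$, and (F2) finishes the proof. □

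## B.3 Proof of Theorem 5.1

**Upper bound.** Put $\gamma=\exp(-x_0)$. Then $\gamma\le\alpha$ and $\gamma D_0\le V(1)$. Since $x_0\ge\log2$, the interval $\widehat I^{\rm aff}(2x_0)$ has error probability at most $\gamma$, and $V(1)\le V(2x_0)$. Its randomized version has expected length at most

$$\frac{1-\alpha}{1-\gamma}\{D_0+4V(2x_0)\}\le(1-\alpha)D_0+\gamma D_0+4V(2x_0)\le(1-\alpha)D_0+5\sqrt2\,V(x_0).$$

**A one-parameter family.** Fix $x>0$. Split a maximizer for $V(x)$ into its first coordinate and the remainder. One piece, denoted $h$, has $\|h\|\ge V(x)/2$. It is feasible for $V(x)$ and vanishes at some cell, which we make the spare cell. Choose $t\in\mathbb B_*$ with $t^\top h=\|h\|$.

For $d\in\{0,D_0\}$, take one unsupported cell $u$, the box $\mathcal Q=[0,M]^{s+1}$, and $\ell^\top\nu=t^\top D\nu+(d/M)\nu_u$. With the block design, this specification belongs to $\mathfrak S$, and $\Theta(m)=t^\top m+[0,d]$.

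Let $m^y=(M/2)\mathbf 1+yh$ for $0\le y\le1/10$. Since $m_e^y(M-m_e^y)\ge M^2/5$, we have $2B\chi^2(m^0,m^y)\le x/10$. Cauchy–Schwarz gives, for every event $\mathcal H$,

$$P_{m^0}(\mathcal H)\le\exp(x/20)\,P_{m^y}(\mathcal H)^{1/2}.\tag{5}$$

**The confidence level.** Take $x=\log(1/\alpha)$. By (5), an honest interval misses the point $\theta^+(m^y)$ with $P_{m^0}$-probability at most $\alpha^{9/20}<3/4$. Pratt's identity gives

$$\mathbb E_{m^0}|\widehat I|=\int P_{m^0}(z\in\widehat I)\,dz\ge(1-\alpha)d+\frac{\|h\|}{40}\ge(1-\alpha)d+\frac{V(\log(1/\alpha))}{80}.\tag{6}$$

If $x_0\le9\log(1/\alpha)$, then $V(x_0)\le3V(\log(1/\alpha))$, and (6) with $d=D_0$ proves the theorem.

**The diameter.** Otherwise $x_0>6$ and $D_0/V(1)\ge\exp(x_0)/2$. Use the family with $x=x_0$, $d=D_0$, and $y=1/10$. We may assume that the worst-case expected length is at most $(1-\alpha)D_0+V(x_0)$.

Let $\mathcal H=\{|\widehat I|\ge D_0,\ \Theta(m^y)\not\subseteq\widehat I\}$. Since $\mathbb E_{m^y}|\widehat I|\ge D_0\{1-\alpha+P_{m^y}(\mathcal H)\}$,

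$$P_{m^y}(\mathcal H)\le V(x_0)/D_0\le2\sqrt{x_0}\exp(-x_0).$$

By (5) and $x_0>6$, we get $P_{m^0}(\mathcal H)\le1/4$. Under $P_{m^0}$, the interval therefore covers both $\Theta(m^0)$ and $\Theta(m^y)$ with probability at least $1-\alpha-1/4\ge1/4$. It follows that

$$\mathbb E_{m^0}|\widehat I|\ge(1-\alpha)D_0+\|h\|/40\ge(1-\alpha)D_0+V(x_0)/80.\qquad\square$$

## B.4 Proof of Theorem 5.2

Write $\mathsf v(\rho,m)=\sum_e\rho_e^2m_e(M-m_e)/p_e$ and $\epsilon=\sqrt{(\log B)/B}$. The inner minimum defining $\kappa$ is attained because linear images of polyhedra are closed. The outer maximum is attained by upper semicontinuity.

**Upper bound.** Fix $\kappa'>\kappa$. By (F5), there is $\rho\in\mathcal R$ with $\max_{\mathcal M_*}\mathsf v(\rho,\cdot)\le\kappa'^2$. Let $\bar m$ attain this maximum. Because $\sum_ep_e=1$, we have $p_j(e)=p_e$. Set

$$X_j=\sum_e\frac{\rho_e\mathbf 1\{E_j=e\}(Y_j-\bar m_e)}{p_e},\qquad u(m)=\sum_e\frac{\rho_e^2\{(M-2\bar m_e)m_e+\bar m_e^2\}}{p_e}.$$

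Then $\mathbb E\bar X=\rho^\top(m_0-\bar m)$, and $|X_j|\le H$ for a fixed $H$. The inequality $Y_j^2\le MY_j$ gives $N^{-1}\sum_j\mathbb EX_j^2\le u(m_0)$.

The affine function $u$ is tangent to the concave function $\mathsf v(\rho,\cdot)$ at $\bar m$. It is therefore nonnegative on $\mathcal M$. By first-order optimality, $u\le\kappa'^2$ on $\mathcal M_*$. Define

$$\delta(m)=\frac\epsilon2\Big\{\kappa'+\Big(1+\frac{H\epsilon}{\kappa'}\Big)\frac{u(m)}{\kappa'}\Big\}.$$

For large $B$, Lemma A.1 with $\lambda=\pm B\epsilon/\kappa'$ gives $\mathbb P\{|\bar X-\mathbb E\bar X|>\delta(m_0)\}\le2B^{-1/2}$. Each score is correlated with at most $q$ scores, so $\operatorname{Var}\widehat m_e\le\sigma_e^2$. Chebyshev's inequality gives $\mathbb P\{\|\widehat m-m_0\|_\infty>B^{-1/4}\}=O(B^{-1/2})$.

Consequently, uniformly over designs and laws, the interval

$$\{\ell^\top\nu:\nu\in\mathcal Q,\ |\bar X-\rho^\top(D\nu-\bar m)|\le\delta(D\nu),\ \|D\nu-\widehat m\|_\infty\le B^{-1/4}\}$$

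has error probability $O(B^{-1/2})$. Its length is at most the deterministic maximum $L_B$ of $\ell^\top(\nu-\nu')$ over pairs in $\mathcal Q$ satisfying

$$\rho^\top D(\nu-\nu')\le\delta(D\nu)+\delta(D\nu'),\qquad\|D(\nu-\nu')\|_\infty\le2B^{-1/4}.$$

Pairs with $D\nu=D\nu'$ are feasible, so $L_B\ge\omega_*$. Every limit point of maximizing pairs thus has $D\nu=D\nu'\in\mathcal M_*$, where $u\le\kappa'^2$. Since $\rho\in\mathcal R$, maximizing pairs satisfy

$$L_B\le\omega_*+\delta(D\nu)+\delta(D\nu')\le\omega_*+(2\kappa'+o(1))\epsilon.$$

The randomized version multiplies this bound by $(1-\alpha)\{1+O(B^{-1/2})\}$, and $B^{-1/2}=o(\epsilon)$. Let $\kappa'\downarrow\kappa$.

**Lower bound.** If $\kappa=0$, coverage at a point of $\mathcal M_*$ suffices. Otherwise let $m^*$ and $\rho^*$ attain the maximum and minimum defining $\kappa$. Put

$$\Sigma=\operatorname{diag}\{m_e^*(M-m_e^*)/p_e\},\qquad h=\Sigma\rho^*/\kappa.$$

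First-order optimality of $\rho^*$ gives $\inf_{\mathcal R}\rho^\top h=\kappa$. Moreover, $\sum_{e:h_e\ne0}h_e^2/\Sigma_{ee}=1$.

Take the pair $(\nu,\nu')$ and the number $\epsilon_0$ supplied by Proposition 3.1(c). Fix $a\in(0,1)$. Mix this pair, with weight $2a\epsilon/\epsilon_0$, with the pair of completions attaining $\theta^+(m^*)$ and $\theta^-(m^*)$. Let $m^+,m^-$ be the supported means of the mixed pair, and let $m^0$ be their midpoint. Then

$$m^\pm\to m^*,\qquad m^\pm-m^0=\pm a\epsilon h,\qquad\theta^+(m^+)-\theta^-(m^-)\ge\omega_*+2a\kappa\epsilon.$$

By concavity, all three diameters are at least $(1-2a\epsilon/\epsilon_0)\omega_*$. The three vectors differ only in coordinates with $0<m_e^*<M$. Hence the one-block likelihood ratios tend uniformly to one, and $B\chi^2(m^0,m^\pm)=(a^2+o(1))\log B$.

Apply Lemma A.2 with $k=B$, $d=\omega_*$, and $g=2a\kappa$. Then let $a\uparrow1$. □

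## B.5 Proof of Corollary 5.1

In this class $V(x)=\Gamma M\min(1,\sqrt{x/n_*})$, so (a) follows from Theorem 5.1.

For (b), put $\epsilon=\sqrt{(\log n_*)/n_*}$. Choose $\rho\in\mathcal R$ with $\|\rho\|_1\le\Gamma$, and set

$$X_j=\sum_e\rho_e\mathbf 1\{E_j=e\}(Y_j-M/2)/p_j(e).$$

Apply Lemma A.1 with $H=\Gamma M/(2p)$, $u=\Gamma^2M^2/(4p)$, and $\lambda=\pm2n_*\epsilon/(\Gamma M)$. It gives

$$\mathbb P\Big\{\big|\bar X-\rho^\top(m_0-\tfrac M2\mathbf 1)\big|>\tfrac12\Gamma M\epsilon(1+\epsilon/2)\Big\}\le2n_*^{-1/2}.$$

Proposition 3.1(a) turns this into an interval of length at most $D_0+\Gamma M\epsilon(1+\epsilon/2)$. Its randomized version proves the upper bound.

For the lower bound, use the box with $\ell^\top\nu=\Gamma\nu_1+(D_0/M)\nu_u$ and spare cell $2$. Let $m^0=(M/2)\mathbf 1$, and obtain $m^\pm$ by adding $\pm aM\epsilon/2$ to its first coordinate. Lemma A.2 applies with $k=n_*$, $d=D_0$, and $g=a\Gamma M$. Let $a\uparrow1$. In both bounds, the error terms depend on $s,p,\Delta$ only through $n_*$. □

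## B.6 Proof of Theorem 5.3

**Upper bound.** Apply Theorem 4.1(b) with $k=2\log(2/\alpha)$. It gives $\mathbb E\|\widehat m-m_0\|\le r/2$ and $\mathbb P\{\|\widehat m-m_0\|>r\}\le2^{-k}\le\alpha/2$. The affine interval also fails with probability at most $\alpha/2$, so $\widehat I^{\rm hyb}$ is honest.

Every completion retained by the projection satisfies $\|D\nu-m_0\|\le r+\|\widehat m-m_0\|$. By the Lipschitz condition, the expected excess is at most $3r$. The affine interval bounds the length, and hence the excess, by $D_0+4v\sqrt{\log(4/\alpha)}$. The smaller of these two bounds has the stated order.

**Lower bound.** Taking $d=0$ in (6) gives, at every sample size,

$$\mathfrak E\ge V(\log(1/\alpha))/80.\tag{7}$$

For a nonempty $J\subsetneq\mathcal S$, extend vectors in $\mathbb R^J$ by zero. Define $W_J$ and $v_J$ as $W$ and $v$, using only these coordinates. We will show that, for a universal $c>0$,

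$$\mathfrak E\ge c\min(D_0,W_J)\quad\text{whenever }\min_{e\in J}n_e\ge\log(4|J|).\tag{8}$$

By the triangle inequality, either a single cell or its complement has $W_J\ge W/2$. Under the theorem's condition, $V(\log(1/\alpha))=v\sqrt{\log(1/\alpha)}$. Thus (7) and (8) prove the theorem.

If $W_J<1024L^2v_J$, then (8) follows from (7), because $v_J\le V(1)\le\sqrt2\,V(\log(1/\alpha))$. Assume from now on that $W_J\ge1024L^2v_J$ and $D_0>0$.

*Step 1: bounded perturbations.* Put $\beta=1/(512L^2)$, $\tau=\beta/4$, and $\tau'=\tau/\sqrt{2\pi}$. Let $\Phi$ be the standard normal distribution function. For $g\in\mathbb R^J$, define

$$m_e(g)=\begin{cases}M\Phi(\tau g_e/\sqrt{n_e}),&e\in J,\\ M/2,&e\notin J,\end{cases}\qquad\xi(g)=\frac{m(g)-(M/2)\mathbf 1}{\tau'}.$$

For $e\in J$, the coordinate $\xi_e$ is odd and $\sigma_e$-Lipschitz in $g_e$. By concavity of $\Phi$ on $[0,1]$, it satisfies $|\xi_e(g)|\ge0.85\,\sigma_e|g_e|$ when $|g_e|\le\sqrt{n_e}/\tau$. For $g=G$, this condition fails in some coordinate with probability at most $2|J|(4|J|)^{-32}\le10^{-4}$.

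Apply (F1) conditionally on the magnitudes $|G_e|$, and bound the contribution of the exceptional event by Cauchy–Schwarz and (F2). This gives

$$\mathbb E\|\xi(G)\|\ge0.85\{W_J-10^{-2}(W_J^2+v_J^2)^{1/2}\}\ge W_J/2.$$

*Step 2: two priors.* Choose a finite $T\subset\mathbb B_*$ with $\max_{t\in T}t^\top z\ge\|z\|/2$ for all $z\in\mathbb R^J$. A $1/2$-net in the dual norm suffices. Keep one element for each restriction to $J$, and write $\sigma T=\{(\sigma_et_e)_{e\in J}:t\in T\}$. Then $w(\sigma T)\le W_J$ and $\operatorname{diam}(\sigma T)\le2v_J$.

For nonempty $U\subseteq T$, put $F_U(g)=\max_{t\in U}t^\top\xi(g)$. This function is $v_J$-Lipschitz, and (F1) gives $\mathbb EF_U(G)\le w(\sigma U)$. With Step 1, we obtain $W_J/4\le\mathbb EF_T(G)\le W_J$. By (F2) and Chebyshev's inequality, the set

$$\mathcal G_1=\{W_J/8\le F_T\le2W_J\}$$

has $\mathsf N(\mathcal G_1^c)\le(8v_J/W_J)^2\le2^{-14}$.

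Apply Lemma A.3 to $\sigma T$ and $\mathcal G_1$, letting $\widehat t(g)$ be the image in $\sigma T$ of the first maximizer in $F_T(g)$. We obtain $T_1\subseteq T$ and $\Pi$ such that $F_{T_1}=F_T$ holds $\Pi$-almost surely and

$$\mathbb EF_{T_1}(G)\le8L^2(\beta W_J+2v_J)\le W_J/32.$$

By Chebyshev's inequality, $\mathcal G_0=\{F_{T_1}\le W_J/16\}$ has $\mathsf N(\mathcal G_0^c)\le2^{-10}$. Define $\Pi_0=\mathsf N(\cdot\mid\mathcal G_0)$ and $\Pi_1=\Pi(\cdot\mid\mathcal G_1)$. Conditioning changes a measure in total variation by the mass removed. Hence (3) gives

$$\mathrm{TV}(\Pi_0^\beta,\Pi_1^\beta)\le2^{-10}+2^{-8}+2^{-14}<1/100.$$

*Step 3: the network data.* Use the block design with a spare cell outside $J$. For $i=0,1$, let $\bar P_i=\int P_{m(g)}\,d\Pi_i(g)$. The number $N_e$ of block–waves assigned to $e\in J$ is binomial with mean at most $2n_e$. Therefore

$$\mathbb P\{N_e>16n_e\text{ for some }e\in J\}\le\sum_{e\in J}\exp(-12n_e)<1/100.$$

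Outside this event, the data can be simulated from $X=\beta g+Z$ without knowing $g$. Draw the assignment independently of $X$. For $e\in J$, put $a_e=1/(4\sqrt{n_e})$ and form the $N_e$-vector

$$a_eX_e\mathbf 1+\zeta_e,\qquad\zeta_e\sim N(0,I-a_e^2\mathbf 1\mathbf 1^\top),$$

with independent $\zeta_e$. The covariance is positive semidefinite because $N_ea_e^2\le1$. Given $g$, the entries are independent $N(\tau g_e/\sqrt{n_e},1)$ variables. Thresholding them at zero yields exactly the required $\mathrm{Bernoulli}(m_e(g)/M)$ outcomes. Cells outside $J$ receive fair coins. Data processing now gives $\mathrm{TV}(\bar P_0,\bar P_1)\le1/50$.

*Step 4: the polytope.* Put $\eta=\min\{1,D_0/(2\tau'W_J)\}$. Take one unsupported cell $u$ and the target $\ell^\top\nu=(D_0/M)\nu_u$. Let $\mathcal Q$ be the box together with the rows

$$(D_0/M)\nu_u\ge\eta\big\{t^\top(D\nu-\tfrac M2\mathbf 1)-\tau'W_J/16\big\},\qquad t\in T_1.$$

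On $\mathcal M$, the upper endpoint is $D_0$. The lower endpoint is the positive part of the largest right-hand side, which is $1$-Lipschitz. This specification therefore belongs to $\mathfrak S$.

Under $\Pi_0$, the vector $m(g)$ is feasible and $\Theta(m(g))=[0,D_0]$. Under $\Pi_1$, the largest right-hand side lies between $\eta\tau'W_J/16$ and $2\eta\tau'W_J\le D_0$. So $m(g)$ is again feasible, and its diameter is at most $D_0-\eta\tau'W_J/16$.

An honest interval has length at least $D_0$ with $\bar P_0$-probability at least $1/2$. The same event has $\bar P_1$-probability at least $0.48$. Averaging the expected excess over $\Pi_1$ gives

$$\mathfrak E\ge0.48\,\eta\tau'W_J/16=0.03\min(\tau'W_J,\ D_0/2).$$

This proves (8). □

## B.7 Proof of Corollary 5.2

In this class $v=\Gamma M/\sqrt{n_*}$. The standard order of Gaussian maxima gives $W\asymp v\sqrt{\log s}$ and $W_J\asymp v\sqrt{\log(2|J|)}$. If $n_*\ge\log(2s/\alpha)$, the claim follows from Theorem 5.3.

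Otherwise the third term of the minimum is at least a constant multiple of $\Gamma M$ and can be dropped. The fixed interval $\ell^\top\mathcal Q$ has excess at most $2\Gamma M$. The affine interval has excess at most $D_0+4v\sqrt{\log(4/\alpha)}$. These prove the upper bound.

For the lower bound, first suppose $\log(1/\alpha)\ge n_*/3$. Then (7) gives $\mathfrak E\gtrsim\Gamma M$. In the remaining case, $n_*>3\log2$, and $n_*<2\log s+\log(1/\alpha)$ implies $\log s\ge n_*/3$. Choose

$$|J|=\min\{s-1,\lfloor\exp(n_*)/4\rfloor\}.$$

Then (8) applies and $W_J\gtrsim\Gamma M$, so $\mathfrak E\gtrsim\min(D_0,\Gamma M)$. Combining this bound with (7) completes the proof. □
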